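\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{hyperref}

\newcommand{\VR}{\mathbf{R}}
\newcommand{\VC}{\mathbf{C}}
\newcommand{\VS}{\mathbf{S}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\Esf}{\mathsf{E}}
\newcommand{\Qsf}{\mathsf{Q}}
\newcommand{\Ca}{\mathcal{A}}
\newcommand{\Cg}{\mathcal{G}}
\newcommand{\Cj}{\mathcal{J}}
\newcommand{\Cm}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsb}{\bm{\epsilon}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
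\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Extremal inclusions for the topological derivative of gradient tracking in linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\begin{abstract}
\noindent\textbf{Purpose - }The topological derivative of a gradient tracking functional contains a second polarisation tensor, whose quadratic form is the Dirichlet integral of the corrector per unit inclusion volume. We ask which shapes make it extremal, for two isotropic materials with different bulk and shear moduli.\newline
\noindent\textbf{Design/methodology/approach - }We reduce the corrector equation to an equation for the deviatoric polarisation, derive exact identities, and test them with laminates and with a ball next to a thin tilted disc.\newline
\noindent\textbf{Findings - }In every dimension $d\ge2$ the ball minimises the bulk part and the shear part of the tensor if both moduli of the inclusion are the smaller ones. It maximises the bulk part if and only if the inclusion has the larger shear modulus and the contrast does not exceed an explicit threshold. For $d=2$ we compute the supremum over all shapes for every strain. For $d=2$ and hydrostatic state and adjoint strains we find the closure of the range of the topological derivative. If the inclusion has the smaller bulk modulus, a volume-penalised functional can increase for all ellipses and decrease for another shape.\newline
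\noindent\textbf{Originality/value - }To our knowledge these are the first inequalities of P\'olya--Szeg\H{o} type for this tensor. Unlike those for the elastic moment tensor, they can fail at finite contrast for well-ordered materials.\newline
\noindent\textbf{Keywords - }Topological derivative, polarisation tensor, P\'olya--Szeg\H{o} inequality, elasticity.\newline
\noindent\textbf{Paper type - }Research paper.
\end{abstract}

\section{Introduction}

Let $\Dsf\subset\VR^d$, $d\ge2$, be a bounded Lipschitz domain, $f\in L_2(\Dsf)^d$, $u_D,u_d\in H^1(\Dsf)^d$ and $\gamma\in\VR$. Our model cost functional is
\begin{equation}\label{eq:cost}
\Cj(\Omega)=\int_\Dsf|\nabla u_\Omega-\nabla u_d|^2\;dx+\gamma|\Omega|,\qquad\Omega\subset\Dsf,
\end{equation}
where $u_\Omega\in u_D+H^1_0(\Dsf)^d$ solves $-\Div(\VC_\Omega\epsb(u_\Omega))=f$. Here $\epsb(u)$ is the symmetrised gradient, $\VC_\Omega=\chi_\Omega\VC_1+(1-\chi_\Omega)\VC_2$, and we assume throughout that
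\begin{equation}\label{eq:materials}
\VC_i\zeta=\kappa_i(\tr\zeta)I+2\mu_i\dev\zeta,\qquad\kappa_i,\mu_i>0,\quad\kappa_1\ne\kappa_2,\quad\mu_1\neq\mu_2 .
\end{equation}
A \emph{shape} is a bounded measurable set $\omega\subset\VR^d$ of positive measure. For a symmetric matrix $\zeta$, the corrector $U_\zeta\in\dot{BL}(\VR^d)^d$ is the solution of
\begin{equation}\label{eq:corrector}
\int_{\VR^d}\VC_\omega\epsb(U_\zeta):\epsb(\varphi)\;dx=\int_\omega(\VC_2-\VC_1)\zeta:\epsb(\varphi)\;dx\quad\text{for all }\varphi\in\dot{BL}(\VR^d)^d .
\end{equation}
The topological derivative of $\Cj$ depends on $\omega$ through
\begin{equation}\label{eq:MG}
\Cm_\omega\zeta:=\frac1{|\omega|}\int_\omega(\VC_1-\VC_2)(\zeta+\epsb(U_\zeta))\;dx,\qquad
\Cg_\omega(\zeta):=\frac1{|\omega|}\int_{\VR^d}|\nabla U_\zeta|^2\;dx .
\end{equation}
The first quantity is the elastic moment tensor. The second is present because the cost depends nonlinearly on the gradient. Baumann and Sturm \cite[Section 5.2]{BS} obtain it from the averaged adjoint equation as a second polarisation tensor $\mathcal P^2$, alongside the usual one; related whole-space terms occur in \cite{DB}. This suggests the question of the present paper. \emph{Does the second polarisation tensor satisfy a P\'olya--Szeg\H{o} inequality, and which shapes replace the ball when it does not?}

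For $\Cm_\omega$ such questions are well studied. Optimal trace bounds for its bulk and shear parts are due to Lipton \cite{Lip93}. For well-ordered materials the ball is extremal at every contrast. The equality cases were treated in \cite{ACK}, following the solution of the P\'olya--Szeg\H{o} and weak Eshelby conjectures in \cite{KM,Liu}. For composites in the plane, explicit optimal energy bounds for an arbitrary strain are given in \cite{AK}. All these bounds concern energies, whereas $\Cg_\omega$ is not the energy of \eqref{eq:corrector}.

For scalar conductivity, design problems with a cost quadratic in the gradient were relaxed in \cite{Gra,BP}. An approach that covers elasticity, up to second order in the contrast, is given in \cite{AG}. Wachsmuth \cite{Wac} optimises a scalar topological derivative over ellipses, for a cost that does not involve the gradient. Closest to our estimates are Lipton's lower bounds for the dilatation inside the phases of a hydrostatically loaded composite \cite{Lip06}, and the work of Milton and Nguyen \cite{MN} on volume fractions and mean stress--strain pairs. From the latter we take the idea of splitting quadratic identities between the phases.

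We prove the following results under assumption \eqref{eq:materials}.
\begin{itemize}
\item For $d\ge2$ the ball minimises $\Cg_\omega(I)$ if and only if $\mu_1<\mu_2$. It maximises $\Cg_\omega(I)$ if and only if
\begin{equation}\label{eq:intro_threshold}
0<\frac1{\mu_2}-\frac1{\mu_1}\le\frac{2}{\kappa_1+\frac{2(d-1)}d\mu_2}
\end{equation}
(Theorem~\ref{thm:bulk}). The statement on minimisers also follows from the classical bounds on $\Cm_\omega$ and Jensen's inequality, in the spirit of \cite{Lip06}. The new part is the statement on maximisers.
\item For $d\ge2$, $\kappa_1<\kappa_2$ and $\mu_1<\mu_2$, the ball minimises the trace of $\Cg_\omega$ over shear strains. It maximises this trace if $\kappa_1>\kappa_2$ and $\mu_1-\mu_2$ is positive and small (Theorem~\ref{thm:shear}).
\item For every strain $\zeta$ we compute $\sup_\omega\Cg_\omega(\zeta)$ if $d=2$, with no ordering of the materials (Theorem~\ref{thm:sup}). We compute $\inf_\omega\Cg_\omega(\zeta)$ if $d\ge2$, $\kappa_1>\kappa_2$ and $\mu_1>\mu_2$ (Proposition~\ref{prop:inf}).
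\item For $d=2$ and hydrostatic state and adjoint strains we determine the closure of the range of the topological derivative. In this setting ellipses yield its infimum for all data if and only if $\kappa_1>\kappa_2$ (Theorem~\ref{thm:lens} and Corollary~\ref{cor:ellipses}).
\end{itemize}

\paragraph{Structure of the paper}
Section~\ref{sec:corrector} contains the reduced corrector equation and the test shapes. The bulk and shear parts are treated in Sections~\ref{sec:bulk} and~\ref{sec:shear}. Section~\ref{sec:values} deals with general strains and with the topological derivative. Two auxiliary proofs are placed in the appendix.

\paragraph{Notation}
The Beppo-Levi space $\dot{BL}(\VR^d)$ consists of the functions in $H^1_{loc}(\VR^d)$ with gradient in $L_2$, modulo constants. The test functions are dense in it. We write $B$ for the unit ball, $\VS_0$ for the trace-free symmetric matrices, and $\dev\zeta=\zeta-\frac1d(\tr\zeta)I$. Matrices and linear maps carry the Frobenius product. Once a shape is fixed, we put $\chi=\chi_\omega$ and
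\[
\langle v,w\rangle:=\frac1{|\omega|}\int_{\VR^d}v\cdot w\;dx,\qquad\|v\|^2:=\langle v,v\rangle,
\]
so that $\|\chi\|=1$. A \emph{symbol} is an even continuous function $T(n)$ on the unit sphere, possibly matrix-valued. The Fourier multiplier $T(\xi/|\xi|)$ is denoted by the same letter. Finally,
\[
\theta:=\frac{2(d-1)}d,\quad L_{ij}:=\kappa_i+\theta\mu_j,\quad a:=\frac1{L_{12}},\quad b:=\frac1{L_{22}},\quad c:=\frac1{\mu_2},\quad h:=\frac1{\mu_1-\mu_2}.
\]
We have $1\le\theta<2$, $\theta a<c$ and $\theta b<c$. Moreover, either $h>0$ or $h<-c$.

\section{Analysis of the corrector equation}\label{sec:corrector}

\subsection{The topological derivative}

Let $u_0:=u_\emptyset$, and let the adjoint state $p_0\in H^1_0(\Dsf)^d$ solve
\begin{equation}\label{eq:adjoint}
\int_\Dsf\VC_2\epsb(\varphi):\epsb(p_0)\;dx=-2\int_\Dsf\nabla(u_0-u_d):\nabla\varphi\;dx\quad\text{for all }\varphi\in H^1_0(\Dsf)^d.
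\end{equation}
The next formula is derived in \cite{BS} for $d=3$. We include a proof since we also need $d=2$. The use of Lebesgue points follows \cite{Wac}.

\begin{lemma}\label{lma:td}
Let $x_0\in\Dsf$ be an $L_2$-Lebesgue point of $\epsb(u_0)$ and $\epsb(p_0)$. Put $\zeta=\epsb(u_0)(x_0)$ and $\omega_\eps=x_0+\eps\omega$. Then
\begin{equation}\label{eq:td}
d\Cj(\emptyset,\omega)(x_0):=\lim_{\eps\searrow0}\frac{\Cj(\omega_\eps)-\Cj(\emptyset)}{|\omega_\eps|}=\gamma+\Cm_\omega\zeta:\epsb(p_0)(x_0)+\Cg_\omega(\zeta).
\end{equation}
\end{lemma}

\begin{proof}
Let $u_\eps=u_{\omega_\eps}$. Testing \eqref{eq:adjoint} with $u_\eps-u_0$ and the state equations with $p_0$ gives
\[
\Cj(\omega_\eps)-\Cj(\emptyset)=\gamma|\omega_\eps|+\int_{\omega_\eps}(\VC_1-\VC_2)\epsb(u_\eps):\epsb(p_0)\;dx+\int_\Dsf|\nabla(u_\eps-u_0)|^2\;dx .
\]
The function $\eps^{-1}(u_\eps-u_0)(x_0+\eps\,\cdot)$ is the Galerkin solution of \eqref{eq:corrector} in $H^1_0(\eps^{-1}(\Dsf-x_0))^d$, with $\zeta$ replaced by $\epsb(u_0)(x_0+\eps\,\cdot)$. This datum tends to $\zeta$ in $L_2(\omega)$, and every test function lies in the Galerkin space for small $\eps$. By C\'ea's lemma the solutions converge to $U_\zeta$ in $\dot{BL}(\VR^d)^d$. A change of variables gives \eqref{eq:td}.
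\end{proof}

\begin{remark}
For unit tracking weight, \cite{BS} defines $\mathcal P^2\zeta$ as the mean over $\omega$ of $\epsb(\tilde Q)$, where $\int\VC_\omega\epsb(\varphi):\epsb(\tilde Q)\,dx=-\int\nabla U_\zeta:\nabla\varphi\,dx$ for all $\varphi$. Testing this with $U_\zeta$ and \eqref{eq:corrector} with $\tilde Q$ shows that $(\VC_1-\VC_2)\zeta:\mathcal P^2\zeta=\Cg_\omega(\zeta)$.
\end{remark}

\subsection{The deviatoric polarisation}

For a unit vector $n$ and $\sigma\in\VS_0$ put
\[
N(n)\sigma:=n\cdot\sigma n,\qquad\Pi_1(n)\sigma:=(\sigma n)_\perp\otimes n+n\otimes(\sigma n)_\perp,
\]
where $v_\perp=v-(v\cdot n)n$. Then $N^*(n)1=\dev(n\otimes n)$ and $NN^*=\theta/2$. The maps
\[
\Pi_0:=\tfrac2\theta N^*N,\qquad\Pi_1,\qquad\Pi_2:=\Id-\Pi_0-\Pi_1
\]
are mutually orthogonal projections of $\VS_0$. The last one gives the trace-free part of the restriction of $\sigma$ to $n^\perp$, and it vanishes for $d=2$.

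\begin{lemma}\label{lma:reduced}
Let $U=U_\zeta$ and define
\[
\sigma:=2(\mu_1-\mu_2)\chi\dev(\zeta+\epsb(U)),\qquad P:=a(\kappa_1-\kappa_2)\tr\zeta,\qquad\ell:=a\chi+b(1-\chi).
\]
Then $-\Div U=P\chi+\ell N\sigma$, and
\begin{align}
\Ca\sigma:=\frac h2\sigma+\chi\Big(N^*\ell N+\frac c2\Pi_1\Big)\sigma&=\chi(\dev\zeta-PN^*\chi),\label{eq:reduced}\\
\Cg_\omega(\zeta)&=\|P\chi+\ell N\sigma\|^2+\frac{c^2}2\|\Pi_1\sigma\|^2.\label{eq:G}
\end{align}
The operator $\Ca$ on $L_2(\omega;\VS_0)$ is symmetric and definite with the sign of $h$. Its inverse is bounded independently of $\omega$.
\end{lemma}

\begin{proof}
Let $t=(\kappa_1-\kappa_2)\chi(\tr\zeta+\Div U)$. Equation \eqref{eq:corrector} says that $\Div(\VC_2\epsb(U)+tI+\sigma)=0$. Hence the Fourier transform of $\nabla U$ is $v\otimes n$, where
\[
L_{22}(v\cdot n)n+\mu_2v_\perp=-\hat tn-\hat\sigma n .
\]
It follows that
\begin{gather*}
\Div U=-b(t+N\sigma),\qquad\dev\epsb(U)=N^*\Div U-\frac c2\Pi_1\sigma,\\
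\|\nabla U\|^2=\|\Div U\|^2+\frac{c^2}2\|\Pi_1\sigma\|^2 .
\end{gather*}
We insert $t$ into the first identity and solve for $\Div U$ inside and outside $\omega$. The other two identities then become \eqref{eq:reduced} and \eqref{eq:G}. Finally, $\theta\ell\le c$ gives $0\le N^*\ell N+\frac c2\Pi_1\le\frac c2$, while $h>0$ or $h<-c$.
\end{proof}

We attach to $\sigma$ the numbers
\begin{gather*}
\alpha:=\langle\chi,N\sigma\rangle,\qquad X:=\|\chi N\sigma\|^2,\qquad Y:=\|(1-\chi)N\sigma\|^2,\\
Z:=\tfrac12\|\Pi_1\sigma\|^2,\qquad W:=\tfrac12\|\Pi_2\sigma\|^2 .
\end{gather*}
They satisfy $\alpha^2\le X$ and $\frac12\|\sigma\|^2=(X+Y)/\theta+Z+W$. Testing \eqref{eq:reduced} with $\sigma$ and expanding \eqref{eq:G}, we obtain
\begin{gather}
\Big(\frac h\theta+a\Big)X+\Big(\frac h\theta+b\Big)Y+(h+c)Z+hW=\langle\chi\dev\zeta,\sigma\rangle-P\alpha,\label{eq:energy}\\
\Cg_\omega(\zeta)=P^2+2aP\alpha+a^2X+b^2Y+c^2Z.\label{eq:Gsplit}
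\end{gather}

\subsection{Test shapes}

\begin{lemma}\label{lma:convex}
The closure of the set of all pairs $(\Cm_\omega,\Cg_\omega)$ is convex. It does not change if only smooth domains diffeomorphic to a ball are admitted.
\end{lemma}

\begin{proof}
Let $U,U'$ be the correctors of two shapes $\omega,\omega'$ for the same $\zeta$. For the shape $\omega\cup(z+\omega')$ with $|z|$ large, the function $U+U'(\cdot-z)$ satisfies \eqref{eq:corrector} up to a residual bounded by
\[
C\|\nabla U\|_{L_2(z+\omega')}+C\|\nabla U'\|_{L_2(\omega-z)}.
\]
This tends to zero as $|z|\to\infty$, and so does $\int\nabla U:\nabla U'(\cdot-z)\,dx$. The pair of the union therefore tends to the volume-weighted mean of the two pairs. Since \eqref{eq:MG} is invariant under dilations, all weights occur.

Subtracting the equations for $U$ and $U'$ gives $\|\nabla(U-U')\|_{L_2}\le C\|\zeta+\epsb(U)\|_{L_2(\omega\triangle\omega')}$. Thus the pair is continuous under convergence of shapes in measure. Every shape is approximated in measure by finitely many disjoint closed balls, and these can be joined by thin tubes along a tree.
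\end{proof}

\begin{definition}
Let $\nu$ be a probability measure on the unit sphere and write $\ol T:=\int T\,d\nu$. Shapes $\omega_j$ \emph{generate} $\nu$ if $\|\chi_j(T\chi_j-\ol T)\|\to0$ for every entry $T$ of the symbols $N$, $N^*N$, $\Pi_1$, $\Pi_2$. Here the norm is normalised by $|\omega_j|$.
\end{definition}

For every symbol $T$, the function $T\chi_B$ is constant on $B$ and equals the spherical mean of $T$. This is Eshelby's uniformity property \cite{Esh}; see \cite{MOV} for smooth even symbols, from which the continuous case follows by uniform approximation. Let $R$ be symmetric and positive definite. By a linear change of variables, the constant sequence $RB$ generates the image of the uniform measure under $n\mapsto R^{-1}n/|R^{-1}n|$.

The next lemma is a dilute version of sequential lamination \cite{FM}. It is proved in Section~\ref{sec:app_lam}.

\begin{lemma}\label{lma:laminate}
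Every finitely supported probability measure on the sphere is generated by a sequence of shapes.
\end{lemma}

\begin{lemma}\label{lma:limit}
Let $\omega_j$ generate $\nu$, and let $\sigma_\nu\in\VS_0$ be the unique solution of
\begin{equation}\label{eq:averaged}
\Big(\frac h2+b\,\ol{N^*N}+(a-b)\ol N^*\ol N+\frac c2\ol{\Pi_1}\Big)\sigma_\nu=\dev\zeta-P\,\ol N^*1 .
\end{equation}
Then, along the sequence,
\begin{gather*}
\alpha\to\ol N\sigma_\nu,\qquad X-\alpha^2\to0,\qquad X+Y\to\ol{|N\sigma_\nu|^2},\\
2Z\to\ol{|\Pi_1\sigma_\nu|^2},\qquad 2W\to\ol{|\Pi_2\sigma_\nu|^2}.
\end{gather*}
\end{lemma}

\begin{proof}
Since $\ol N^*\ol N\le\ol{N^*N}$, the matrix in \eqref{eq:averaged} lies between $h/2$ and $(h+c)/2$, so it is invertible. We have $N^*\ell N=bN^*N+(a-b)N^*\chi N$. Hence $\chi_j\sigma_\nu$ satisfies \eqref{eq:reduced} up to an error whose norm tends to zero. The uniform bound on $\Ca^{-1}$ gives $\|\sigma-\chi_j\sigma_\nu\|\to0$, and the limits follow.
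\end{proof}

Let $V$ be the Newtonian potential of $\omega$, normalised by $\Delta V=\chi$. Then $N^*\chi=\dev\nabla^2V$. The equality cases will rest on the following classical fact; compare \cite{KM}.

\begin{lemma}\label{lma:rigid}
An open connected shape with $N^*\chi=0$ in $\omega$ is a ball up to a null set.
\end{lemma}

\begin{proof}
We have $\nabla^2V=I/d$ in $\omega$, so after a translation $\nabla V=x/d$ on $\ol\omega$. The functions $x_i\partial_jV-x_j\partial_iV$ are continuous, harmonic outside $\ol\omega$, and vanish on $\ol\omega$ and at infinity. They are therefore zero, and $V$ is radial. The divergence theorem gives
\[
\nabla V(x)=\frac{|\omega\cap rB|}{|rB|}\,\frac xd,\qquad r=|x|.
\]
Thus $\omega$ contains almost all of $|x|B$ for every $x\in\omega$.
\end{proof}

\section{Analysis of the bulk part}\label{sec:bulk}

In this section $\zeta=I/d$. Let $m:=\langle\chi,\Div U_\zeta\rangle$ be the mean dilatation of the corrector in the inclusion, so that $\tr(\Cm_\omega\zeta)=d(\kappa_1-\kappa_2)(1+m)$. We set
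\begin{gather*}
m_B:=\frac{\kappa_2-\kappa_1}{L_{12}},\qquad m_S:=\frac{\kappa_2-\kappa_1}{L_{11}},\qquad\psi(m):=(m-m_B)(m_S-m),\\
k_Y:=\frac{L_{11}L_{12}}{L_{21}L_{22}},\qquad k_Z:=\frac{L_{11}L_{12}}{\theta\mu_1\mu_2}.
\end{gather*}
The indices $B$ and $S$ stand for ball and slab. Since $L_{i1}L_{i2}>\theta\mu_1\mu_2$, we have $k_Z>\max\{1,k_Y\}$.

\begin{lemma}\label{lma:bulk}
Every shape satisfies
\begin{align}
\Cg_\omega(I/d)-m^2&=a^2(X-\alpha^2)+b^2Y+c^2Z,\label{eq:bulk1}\\
\psi(m)&=a^2(X-\alpha^2)+\frac{b^2Y}{k_Y}+\frac{c^2Z}{k_Z}+\frac{\theta W}{L_{11}L_{12}}.\label{eq:bulk2}
\end{align}
In particular, $m$ lies between $m_B$ and $m_S$, and $m^2\le\Cg_\omega(I/d)\le m^2+k_Z\psi(m)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lma:reduced}, $m=-P-a\alpha$ with $P=-m_B$. Hence \eqref{eq:bulk1} is \eqref{eq:Gsplit}. The definitions give
\[
\rho:=\frac{a^2}{h/\theta+a}=\frac{\theta(\mu_1-\mu_2)}{L_{11}L_{12}},\qquad\frac{b^2}{h/\theta+b}=\rho k_Y,\qquad\frac{c^2}{h+c}=\rho k_Z,
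\]
and $m_S-m_B=\rho P/a$. Therefore $\psi(m)=-a^2\alpha^2-\rho P\alpha$. Multiplying \eqref{eq:energy} by $\rho$ and subtracting $a^2\alpha^2$ yields \eqref{eq:bulk2}.
\end{proof}

\begin{theorem}\label{thm:bulk}
Let $d\ge2$, and let $m_-<m_+$ be the two numbers $|m_B|$ and $|m_S|$.
\begin{itemize}
\item[(i)] We have $\inf_\omega\Cg_\omega(I/d)=m_-^2$.
\item[(ii)] We have $\sup_\omega\Cg_\omega(I/d)\ge m_+^2$, with equality if and only if
\begin{equation}\label{eq:threshold}
\Big|\frac1{\mu_1}-\frac1{\mu_2}\Big|\le\frac2{\kappa_1+\theta\min\{\mu_1,\mu_2\}} .
\end{equation}
\item[(iii)] The ball is a minimiser if and only if $\mu_1<\mu_2$. It is a maximiser if and only if \eqref{eq:intro_threshold} holds. In either case, every open connected shape with the same value is a ball up to a null set.
\end{itemize}
\end{theorem}

\begin{proof}
ad (i): For the ball $\chi N^*\chi=0$, so $\sigma=0$, $m=m_B$ and $\Cg_B(I/d)=m_B^2$. For $\nu=\delta_{e_1}$ the solution of \eqref{eq:averaged} is
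\begin{equation}\label{eq:slab}
\sigma_\nu=\lambda\dev(e_1\otimes e_1),\qquad\lambda=-\frac{2P}{h+\theta a}\ne0 .
\end{equation}
Along a generating sequence, $m\to m_S$ and $X-\alpha^2,Y,Z\to0$, so $\Cg_\omega(I/d)\to m_S^2$. With Lemma~\ref{lma:bulk} this proves (i) and the first claim of (ii).

ad (ii): As $m_B$ and $m_S$ have the same sign, $\psi(m)=(m_+-|m|)(|m|-m_-)$. For every $k$ we thus have
\begin{equation}\label{eq:factor}
m^2+k\psi(m)-m_+^2=(m_+-|m|)\big[k(|m|-m_-)-m_+-|m|\big].
\end{equation}
For $k=k_Z>1$ the bracket is strictly increasing in $|m|$. At $|m|=m_+$ it equals
\begin{equation}\label{eq:bracket}
|\kappa_1-\kappa_2|\left(\Big|\frac1{\mu_1}-\frac1{\mu_2}\Big|-\frac2{\kappa_1+\theta\min\{\mu_1,\mu_2\}}\right).
\end{equation}
Under \eqref{eq:threshold} it follows that $\Cg_\omega(I/d)\le m_+^2$, with equality only if $|m|=m_+$.

Suppose now that \eqref{eq:threshold} fails. We shall construct a sequence of shapes with
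\begin{equation}\label{eq:goal}
|m|\to m_+,\qquad Z>0,\qquad(X-\alpha^2)+Y+W=o(Z).
\end{equation}
For such a sequence Lemma~\ref{lma:bulk} gives $\psi(m)>0$ and $\Cg_\omega(I/d)=m^2+(k_Z+o(1))\psi(m)$. The first factor in \eqref{eq:factor} is then positive, and the bracket tends to the positive number \eqref{eq:bracket}. So eventually $\Cg_\omega(I/d)>m_+^2$. For the construction let $\phi>0$ be small and $n_\pm=\cos\phi\,e_1\pm\sin\phi\,e_2$.

\emph{The case $\mu_1<\mu_2$.} Here $m_+=|m_S|$. Take $\nu=\frac12(\delta_{n_+}+\delta_{n_-})$. The averages in \eqref{eq:averaged} differ from those for $\delta_{e_1}$ by $O(\phi^2)$, so $\sigma_\nu$ differs from \eqref{eq:slab} by $O(\phi^2)$. The limits in Lemma~\ref{lma:limit} satisfy
\[
m=m_S+O(\phi^2),\qquad X=\alpha^2,\qquad Y+W=O(\phi^4),\qquad Z=\lambda^2\phi^2+O(\phi^3).
\]
A diagonal sequence with $\phi\to0$ fulfils \eqref{eq:goal}.

\emph{The case $\mu_1>\mu_2$.} Here $m_+=|m_B|$. We place a thin disc just outside the ball and tilt it by the angle $\phi$ against the surface. Let
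\[
y=(1+\phi^2)n_+,\qquad R_j=\diag(j^{-2},j^{-1},\dots,j^{-1}),\qquad E_j=y+R_jB,\qquad\omega_j=B\cup E_j .
\]
Fix $\phi$, and write $\simeq$ for equality up to $o(|E_j|^{1/2})$ in $L_2(\VR^d)$ as $j\to\infty$. For almost every $\xi$, the direction of $R_j^{-1}\xi$ tends to $\pm e_1$. By Plancherel's theorem and dominated convergence, $T\chi_{E_j}\simeq T(e_1)\chi_{E_j}$ for every symbol $T$.

The function $N^*\chi_B$ vanishes in $B$ and equals $-|x|^{-d-2}\dev(x\otimes x)$ outside. Hence the right-hand side of \eqref{eq:reduced} is $\simeq-P\chi_{E_j}\eta_\phi$, where
\[
\eta_\phi=\dev\big(e_1\otimes e_1-|y|^{-d}n_+\otimes n_+\big)=-\phi\,(e_1\otimes e_2+e_2\otimes e_1)+O(\phi^2).
\]
For constant $\sigma_0\in\VS_0$ we have $\Ca(\chi_{E_j}\sigma_0)\simeq\frac12\chi_{E_j}(h+\theta a\Pi_0(e_1)+c\Pi_1(e_1))\sigma_0$. The leading term of $\eta_\phi$ lies in the range of $\Pi_1(e_1)$. The uniform bound on $\Ca^{-1}$ therefore gives
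\[
\sigma\simeq\chi_{E_j}\sigma_\phi,\qquad\sigma_\phi=\frac{2P\phi}{h+c}(e_1\otimes e_2+e_2\otimes e_1)+O(\phi^2).
\]
As $j\to\infty$ we obtain $\|\sigma\|\to0$, hence $m\to m_B$. Moreover $Z>0$ for large $j$, and $(X+Y+W)/Z$ has a limit of size $O(\phi^2)$. Again a diagonal sequence fulfils \eqref{eq:goal}.

ad (iii): We have $|m_B|=m_-$ if $\mu_1<\mu_2$, and $|m_B|=m_+$ otherwise. So the first two claims follow from (i) and (ii). In both extremal cases equality forces $m=m_B$. Then $\alpha=0$, and \eqref{eq:bulk2} gives $\sigma=0$. By \eqref{eq:reduced} we have $\chi N^*\chi=0$, and Lemma~\ref{lma:rigid} applies.
\end{proof}

\begin{remark}
The threshold does not involve $\kappa_2$. For $d=3$, Poisson ratio $1/5$ and $\VC_1=t\VC_2$, the ball is a minimiser for $t<1$, a maximiser for $1<t\le2$, and neither for $t>2$. Beyond the threshold it is not even a local maximiser, since the competitors in the proof converge to $B$ in measure and in the Hausdorff distance.
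\end{remark}

\section{Analysis of the shear part}\label{sec:shear}

Let $(\zeta_i)$ be an orthonormal basis of $\VS_0$. The shear parts of the two tensors are
\[
\Cg^s_\omega:=\sum_i\Cg_\omega(\zeta_i),\qquad\Cm^s_\omega:=\sum_i\Cm_\omega\zeta_i:\zeta_i .
\]
We use the following symbols with values in $\operatorname{End}(\VS_0)$:
\[
A:=bN^*N+\frac c2\Pi_1,\qquad K:=b^2N^*N+\frac{c^2}2\Pi_1 .
\]
Their traces do not depend on $n$. By rotation invariance their spherical means are multiples of the identity, which we identify with numbers $\ol A$ and $\ol K$. We have $0<\ol A\le c/2$. Since $K\sigma:\sigma\le c^2|\sigma n|^2$, we also have $0<\ol K\le c^2/d$.

Summing over all shear strains is useful because $K-\ol K$ is a fixed linear function of $A-\ol A$. The following lemma is proved in Section~\ref{sec:app_alg}.

\begin{lemma}\label{lma:algebra}
There is a symmetric linear operator $\Esf$ on $\operatorname{End}(\VS_0)$ with $0\le\Esf\le c$ such that
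\[
K(n)-\ol K=(b+\Esf)\big(A(n)-\ol A\big)\quad\text{for all unit vectors }n.
\]
\end{lemma}

\begin{theorem}\label{thm:shear}
Let $d\ge2$ and let $\omega$ be a shape.
\begin{itemize}
\item[(i)] If $\kappa_1<\kappa_2$ and $\mu_1<\mu_2$, then
\[
\Cg^s_\omega\ge\Cg^s_B+\frac2{L_{22}}|\Cm^s_\omega-\Cm^s_B| .
\]
\item[(ii)] If $\kappa_1>\kappa_2$ and $0<\mu_1-\mu_2\le\mu_2^2/(4L_{22})$, then
\[
\Cg^s_\omega\le\Cg^s_B-\frac1{4L_{22}}|\Cm^s_\omega-\Cm^s_B| .
\]
\end{itemize}
In both cases an open connected shape with $\Cg^s_\omega=\Cg^s_B$ is a ball up to a null set.
\end{theorem}

\begin{proof}
Let $\Sigma(x)\in\operatorname{End}(\VS_0)$ map $\zeta\in\VS_0$ to the corresponding $\sigma(x)$. Symbols act on $\Sigma$ by composition from the left. Put $\delta=a-b$ and $z=\chi N\Sigma$. Since $P=0$, Lemma~\ref{lma:reduced} gives
\begin{gather}
\frac h2\Sigma+\chi(A\Sigma+\delta N^*z)=\chi\Id,\label{eq:Sigma}\\
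\Cg^s_\omega=\langle K\Sigma,\Sigma\rangle+(a^2-b^2)\|z\|^2,\qquad\Cm^s_\omega=\langle\chi\Id,\Sigma\rangle.\notag
\end{gather}
The number $\eta=h/2+\ol A$ has the sign of $h$. We decompose
\[
\Sigma_0=\eta^{-1}\chi\Id,\qquad\Sigma_1=\Sigma-\Sigma_0,\qquad z_i=\chi N\Sigma_i\quad(i=0,1).
\]
For the ball, Eshelby's property gives $\Sigma=\Sigma_0$ and $z=0$. For any shape, the constancy of the traces gives
\[
\langle A\Sigma_0,\Sigma_0\rangle=\ol A\|\Sigma_0\|^2,\qquad\langle K\Sigma_0,\Sigma_0\rangle=\ol K\|\Sigma_0\|^2=\Cg^s_B .
\]
Also $\Delta:=\Cm^s_\omega-\Cm^s_B=\eta\langle\Sigma_0,\Sigma_1\rangle$. Equation \eqref{eq:Sigma} now reads
\begin{equation}\label{eq:F}
F:=\chi(A-\ol A)\Sigma_0=-\frac h2\Sigma_1-\chi H,\qquad H:=A\Sigma_1+\delta N^*z .
\end{equation}
We test it with $\Sigma_0$ and use $\langle F,\Sigma_0\rangle=0$. Then we test it with $\Sigma_1$. This yields, in turn, the two identities
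\begin{equation}\label{eq:Delta}
\Delta=-\langle F,\Sigma_1\rangle-\delta\langle z,z_0\rangle=\langle\Ca\Sigma_1,\Sigma_1\rangle-\delta\|z_0\|^2 .
\end{equation}

As $\Sigma_0$ is a scalar function times $\Id$, Lemma~\ref{lma:algebra} gives $\chi(K-\ol K)\Sigma_0=(b+\Esf)F$. Hence
\[
\Cg^s_\omega-\Cg^s_B=\frac{2\ol K}\eta\Delta+2\langle(b+\Esf)F,\Sigma_1\rangle+\langle K\Sigma_1,\Sigma_1\rangle+(a^2-b^2)\|z\|^2 .
\]
We eliminate $b\langle F,\Sigma_1\rangle$ by the first identity in \eqref{eq:Delta}. Using $z_0=z-z_1$ and $a^2-b^2-2b\delta=\delta^2$, we arrive at
\begin{equation}\label{eq:deficit}
\Cg^s_\omega-\Cg^s_B=2\Big(\frac{\ol K}\eta-b\Big)\Delta+S+2\langle\Esf F,\Sigma_1\rangle,
\end{equation}
where
\[
S:=\|bN\Sigma_1+\delta z\|^2+\frac{c^2}2\|\Pi_1\Sigma_1\|^2 .
\]
Since $\Sigma_1$ is supported in $\omega$, equation \eqref{eq:F} shows that the last term of \eqref{eq:deficit} is
\begin{equation}\label{eq:square}
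2\langle\Esf F,\Sigma_1\rangle=-h\big\|\Esf^{1/2}(\Sigma_1+h^{-1}H)\big\|^2+h^{-1}\|\Esf^{1/2}H\|^2 .
\end{equation}
The decomposition $H=N^*(bN\Sigma_1+\delta z)+\frac c2\Pi_1\Sigma_1$ is orthogonal, and $NN^*<1$. Thus $\|H\|^2\le S$ and $\|\Esf^{1/2}H\|^2\le cS$.

ad (i): Here $h<-c$, $\eta<0$ and $\delta>0$. By \eqref{eq:Delta} we have $\Delta\le0$. By \eqref{eq:square} we have $2\langle\Esf F,\Sigma_1\rangle\ge-S$. So \eqref{eq:deficit} is at least $2b|\Delta|$.

ad (ii): Here $\delta<0$, $h>0$ and $4c^2\le bh$. By \eqref{eq:Delta},
\[
\Delta\ge a\|z_1\|^2+|\delta|\,\|z_0\|^2+b\|(1-\chi)N\Sigma_1\|^2+\frac h2\|\Pi_1\Sigma_1\|^2 .
\]
On $\omega$ we have $bN\Sigma_1+\delta z=az_1+\delta z_0$. Since $a+|\delta|=b$, the Cauchy--Schwarz inequality gives
\[
\|az_1+\delta z_0\|^2\le b\big(a\|z_1\|^2+|\delta|\,\|z_0\|^2\big).
\]
Hence $S\le b\Delta$. Moreover $\ol K/\eta\le c^2/h$, and \eqref{eq:square} is at most $cS/h$. As $b<c$, we conclude that
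\[
\Cg^s_\omega-\Cg^s_B\le\Big(\frac{2c^2}h-2b+b+\frac{bc}h\Big)\Delta\le-\frac b4\Delta .
\]

In both cases $\Cg^s_\omega=\Cg^s_B$ forces $\Delta=0$. The two terms on the right of \eqref{eq:Delta} have the same sign, so $z_0=0$. This means $\chi N^*\chi=0$, and Lemma~\ref{lma:rigid} applies.
\end{proof}

\section{Computation of the extremal values}\label{sec:values}

\subsection{The infimum for stiff inclusions}

\begin{proposition}\label{prop:inf}
Let $d\ge2$, $\kappa_1>\kappa_2$ and $\mu_1>\mu_2$. For a symmetric matrix $\zeta$, let $\lambda$ be an eigenvalue of $\tau=(\VC_1-\VC_2)\zeta$ of least modulus. Then $\inf_\omega\Cg_\omega(\zeta)=\lambda^2/L_{11}^2$.
\end{proposition}

\begin{proof}
Since $\VC_\omega\le\VC_1$ and $\mu_1\le L_{11}$, Plancherel's theorem gives $\langle\VC_\omega\epsb(\varphi),\epsb(\varphi)\rangle\le L_{11}\|\nabla\varphi\|^2$ for all $\varphi$. If $\lambda\ne0$, we test \eqref{eq:corrector} with $\varphi=\tau^{-1}\nabla V$. This function satisfies $\tau:\epsb(\varphi)=\chi$ and $\|\nabla\varphi\|\le1/|\lambda|$. The Cauchy--Schwarz inequality yields $1\le L_{11}\|\nabla U_\zeta\|/|\lambda|$, which is the lower bound.

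Conversely, let $\tau n=\lambda n$ with $|n|=1$, and take $\nu=\delta_n$. Then $\Pi_1(n)\dev\zeta=0$, so the limits in Lemma~\ref{lma:limit} satisfy $Y=Z=0$. Applying $N(n)$ to \eqref{eq:averaged} gives $(h+\theta a)\alpha=2n\cdot(\dev\zeta)n-\theta P$, that is, $P+a\alpha=\lambda/L_{11}$. By \eqref{eq:Gsplit}, $\Cg_\omega(\zeta)$ tends to $\lambda^2/L_{11}^2$.
\end{proof}

\subsection{The supremum in dimension two}

Let $d=2$, so that $\theta=1$ and $W=0$. We choose coordinates in which $\dev\zeta=\frac s2\diag(1,-1)$. For $q^2\le w\le1$ define
\begin{align*}
\beta_{q,w}&:=\frac{s-Pq}{h+aq^2+b(w-q^2)+c(1-w)},\\
\Phi(q,w)&:=(P+aq\beta_{q,w})^2+\big(b^2(w-q^2)+c^2(1-w)\big)\beta_{q,w}^2 .
\end{align*}
The denominator lies between $h$ and $h+c$, so it does not vanish.

Write $n=(\cos\phi,\sin\phi)$. Let $\nu$ be invariant under $\phi\mapsto-\phi$, and put $q=\ol{\cos2\phi}$ and $w=\ol{\cos^22\phi}$. By symmetry $\sigma_\nu$ is a multiple of $\diag(1,-1)$, and testing \eqref{eq:averaged} with this matrix shows that the factor is $\beta=\beta_{q,w}$. The limits in Lemma~\ref{lma:limit} are therefore
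\begin{equation}\label{eq:planar}
\alpha=q\beta,\qquad X=q^2\beta^2,\qquad Y=(w-q^2)\beta^2,\qquad Z=(1-w)\beta^2,
\end{equation}
and $\Cg_\omega(\zeta)$ tends to $\Phi(q,w)$. Every pair with $q^2\le w\le1$ comes from such a measure with at most four atoms, placed where $\cos2\phi=\pm\sqrt w$.

\begin{theorem}\label{thm:sup}
Let $d=2$. For all materials \eqref{eq:materials} and every symmetric matrix $\zeta$,
\[
\sup_\omega\Cg_\omega(\zeta)=\max_{q^2\le w\le1}\Phi(q,w).
\]
\end{theorem}

\begin{proof}
The inequality $\ge$ follows from Lemma~\ref{lma:laminate} and \eqref{eq:planar}. For the converse, let $\mathcal K$ be the set of all $(\alpha,\beta,X,Y,Z)\in\VR^5$ such that
\begin{gather}
Y,Z\ge0,\qquad\alpha^2\le X,\qquad\beta^2\le X+Y+Z,\notag\\
(h+a)X+(h+b)Y+(h+c)Z=s\beta-P\alpha.\label{eq:constraint}
\end{gather}
By \eqref{eq:energy}, every shape gives a point of $\mathcal K$, with $\beta=\langle\chi,\sigma_{11}\rangle$. The coefficients on the left of \eqref{eq:constraint} are nonzero and have the same sign, so $\mathcal K$ is compact. Let $G$ be the affine function on the right of \eqref{eq:Gsplit}, and take a maximiser of $G$ on $\mathcal K$.

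We claim that it can be chosen with $\alpha^2=X$ and $\beta^2=X+Y+Z$. Suppose that $\alpha^2<X$ and $P\ne0$. For small $t>0$ the change
\[
(\alpha,X,Z)\mapsto\Big(\alpha-\frac{(c-a)t}P,\;X-t,\;Z+t\Big)
\]
stays in $\mathcal K$. It increases $G$ by $(c-a)^2t>0$, which is impossible. Suppose next that $\beta^2<X+Y+Z$ and $s\neq0$. For small $t>0$ the change
\[
(\beta,Z)\mapsto\Big(\beta+\frac{(h+c)t}s,\;Z+t\Big)
\]
stays in $\mathcal K$ and increases $G$ by $c^2t$, which is again impossible. If $P=0$, then $\alpha$ occurs neither in $G$ nor in \eqref{eq:constraint}, and we replace it by $\sqrt X$. If $s=0$, we likewise replace $\beta$ by $\sqrt{X+Y+Z}$. This proves the claim.

If $\beta=0$, the maximiser is the origin, and $G=P^2\le\Phi(0,0)$. Otherwise put $q=\alpha/\beta$ and $w=(X+Y)/\beta^2$. Then $q^2\le w\le1$ and \eqref{eq:planar} holds. Dividing \eqref{eq:constraint} by $\beta$ gives $\beta=\beta_{q,w}$, and hence $G=\Phi(q,w)$.
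\end{proof}

\begin{remark}
For $d=2$, $\kappa_1>\kappa_2$ and $\mu_1>\mu_2$, the closure of the range of $\omega\mapsto\Cg_\omega(\zeta)$ is now known for every strain. By Lemma~\ref{lma:convex} it is the interval $[\lambda^2/L_{11}^2,\max\Phi]$.
\end{remark}

\subsection{Elliptic and general inclusions}

We return to the hydrostatic strain and the notation of Section~\ref{sec:bulk}.

\begin{theorem}\label{thm:lens}
Let $d=2$.
\begin{itemize}
\item[(i)] The closure of the set of pairs $(m,\Cg_\omega(I/2))$ is
\[
\big\{(m,\;m^2+k\psi(m)):\ \psi(m)\ge0,\ \min\{1,k_Y\}\le k\le k_Z\big\}.
\]
\item[(ii)] If only ellipses are admitted, the closure is the single arc with
\[
k=k_E:=\frac{b^2+c^2}{b^2/k_Y+c^2/k_Z}\in(k_Y,k_Z).
\]
\end{itemize}
\end{theorem}

\begin{proof}
ad (i): Since $W=0$, Lemma~\ref{lma:bulk} shows that every pair lies in the stated set. For the converse we use \eqref{eq:planar} with $s=0$. If $w=q^2$, then $X-\alpha^2=Y=0$, which gives $k=k_Z$. If $w=1$, then $X-\alpha^2=Z=0$, which gives $k=k_Y$. In both families $m=-P-aq\beta_{q,w}$ moves continuously from $m_B$ to $m_S$ as $q$ runs from $0$ to $1$. So both arcs belong to the closure. The arc $k=1$ is the straight segment between their common endpoints. Lemma~\ref{lma:convex} supplies this segment and all remaining points.

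ad (ii): After a rigid motion and a dilation, the ellipse is $RB$ with $R^{-1}=\diag(1+q,1-q)$ and $0\le q<1$. For the measure that it generates, $e^{2i\phi}=(z+q)/(1+qz)$ with $z$ uniformly distributed on the unit circle. The mean value property gives $\ol{\cos2\phi}=q$ and $\ol{\cos4\phi}=q^2$, so $w=(1+q^2)/2$. By \eqref{eq:planar} we have $X=\alpha^2$ and $Y=Z$, which gives $k=k_E$. Finally, $m=m_B$ for $q=0$, and $m\to m_S$ as $q\to1$.
\end{proof}

\begin{corollary}\label{cor:ellipses}
Let $d=2$.
\begin{itemize}
\item[(i)] Let $\kappa_1>\kappa_2$. Suppose that $x_0$ is as in Lemma~\ref{lma:td} and that $\epsb(u_0)(x_0)$ and $\epsb(p_0)(x_0)$ are multiples of $I$. Then $d\Cj(\emptyset,\omega)(x_0)$ has the same infimum over ellipses as over all shapes.
\item[(ii)] Let $\kappa_1<\kappa_2$, $x_0\in\Dsf$, $f=0$ and $u_D(x)=x/2$. There are $u_d$ and $\gamma>0$ such that both strains at $x_0$ are multiples of $I$ and
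\[
\inf_{\omega\text{ ellipse}}d\Cj(\emptyset,\omega)(x_0)>0>d\Cj(\emptyset,\omega_*)(x_0)
\]
for some smooth simply connected shape $\omega_*$.
\end{itemize}
\end{corollary}

\begin{proof}
ad (i): By \eqref{eq:td}, the derivative is an affine function of $m$ plus a nonnegative multiple of $\Cg_\omega(I/2)$. Here $k_Y>1$, so the lower boundary of the set in Theorem~\ref{thm:lens}(i) is a segment. The infimum is taken at one of its endpoints, and both are limits of ellipses.

ad (ii): Here $k_Y<1$, $m_B,m_S>0$ and $u_0(x)=x/2$. Choose $p_0\in C_c^\infty(\Dsf)^2$ with
\[
\epsb(p_0)(x_0)=\frac{m_B+m_S}{2(\kappa_2-\kappa_1)}I,
\]
and define $u_d\in u_0+H_0^1(\Dsf)^2$ by reading \eqref{eq:adjoint} as a Poisson equation for $u_d-u_0$. Let $\gamma=m_B+m_S+m_Bm_S+\gamma_0$ with $\gamma_0>0$. For a shape with $\Cg_\omega(I/2)=m^2+k\psi(m)$, formula \eqref{eq:td} becomes
\[
d\Cj(\emptyset,\omega)(x_0)=\gamma-(m_B+m_S)(1+m)+m^2+k\psi(m)=\gamma_0-(1-k)\psi(m).
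\]
The maximum of $\psi$ is $\psi_*=(m_B-m_S)^2/4>0$. We choose $\gamma_0$ with
\[
\max\{0,1-k_E\}\,\psi_*<\gamma_0<(1-k_Y)\psi_* .
\]
By Theorem~\ref{thm:lens}, the infimum over ellipses is positive and the infimum over all shapes is negative. Lemma~\ref{lma:convex} provides a smooth simply connected $\omega_*$.
\end{proof}

\section{Conclusion}

For isotropic inclusions that are softer in both moduli, the second polarisation tensor satisfies a P\'olya--Szeg\H{o} inequality in its bulk part and in its shear part, at every contrast and in every dimension. For $\mu_1>\mu_2$ the bulk inequality is reversed, and it holds exactly in the range \eqref{eq:intro_threshold}. In the plane, laminates give the supremum for every strain, and a test with all ellipses can miss a descent direction of the volume-penalised tracking functional.

Some cases are not settled here. The contrast condition in Theorem~\ref{thm:shear}(ii) is only sufficient. For non-hydrostatic strains we have found the infimum only for stiff inclusions. For $d\ge3$ we have found the supremum only for hydrostatic strains under \eqref{eq:threshold}.

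\section{Appendix}

\subsection{Proof of Lemma~\ref{lma:laminate}}\label{sec:app_lam}

Let $\omega$ be a shape, $n$ a unit vector and $0<t<1$. Let $g$ be the characteristic function of $(0,t)+\mathbf Z$, and put $g_j(x)=g(jn\cdot x)$ and $\chi_j=\chi g_j$. The functions $g_j$ tend to $t$ weakly-$*$ in $L_\infty$, so the new shapes satisfy $|\omega_j|\to t|\omega|$.

Let $T$ be a scalar symbol and $l\ne0$ an integer. Since $T$ is even and continuous, Plancherel's theorem and dominated convergence give
\[
(T-T(n))\big(\chi e^{2\pi iljn\cdot x}\big)\to0\quad\text{in }L_2(\VR^d).
\]
We expand $g-t$ in its Fourier series. As $\omega$ is bounded, a tail $r$ of this series satisfies $\|r(jn\cdot x)\|_{L_2(\omega)}\le C\|r\|_{L_2(0,1)}$ uniformly in $j$. It follows that
\[
T\chi_j=t\,T\chi+T(n)\chi(g_j-t)+o(1)\quad\text{in }L_2(\VR^d).
\]
On $\omega_j$ we have $g_j=1$. For any constant $\tau$, the weak-$*$ convergence of $g_j$ then gives
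\begin{equation}\label{eq:step}
\big\|\chi_j\big(T\chi_j-t\tau-(1-t)T(n)\big)\big\|\to t\,\|\chi(T\chi-\tau)\|,
\end{equation}
where each norm is normalised by the measure of its own shape.

Let $\nu=\sum_{i=1}^rw_i\delta_{n_i}$ with $w_i>0$. We apply this step successively with
\[
n=n_i,\qquad t=\frac{1+w_1+\dots+w_{i-1}}{1+w_1+\dots+w_i},\qquad i=1,\dots,r .
\]
The product of the factors $t$ is $1/2$, and a constant $\tau$ is carried to $(\tau+\ol T)/2$. Start with $\tau=\ol T$. By \eqref{eq:step}, one cycle halves $\|\chi(T\chi-\ol T)\|$ up to an arbitrarily small error, simultaneously for any finite family of symbols. Repeating the cycle gives a generating sequence.\qed

\subsection{Proof of Lemma~\ref{lma:algebra}}\label{sec:app_alg}

Let $D=N^*N+\frac12\Pi_1$. Then $D\sigma:\sigma'=\sigma n\cdot\sigma'n$, the spherical mean of $D$ is $1/d$, and
\begin{equation}\label{eq:AKD}
A=cD-(c-b)N^*N,\qquad K=(b+c)A-bcD .
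\end{equation}
For $Q\in\VS_0$ define $T_Q\in\operatorname{End}(\VS_0)$ by $T_Q\sigma=\frac12\dev(Q\sigma+\sigma Q)$. Let $\Qsf$ be the orthogonal projection onto the space of all $T_Q$. Comparing quadratic forms gives $D(n)-1/d=T_{\dev(n\otimes n)}$. The identity
\[
\sum_i(\zeta_i)_{jk}(\zeta_i)_{lp}=\tfrac12(\delta_{jl}\delta_{kp}+\delta_{jp}\delta_{kl})-\tfrac1d\delta_{jk}\delta_{lp}
\]
implies $\sum_i\zeta_iQ\zeta_i=(\frac12-\frac1d)Q$ and $\sum_i\zeta_i^2=(\frac{d+1}2-\frac1d)I$. Consequently,
\[
\Id:T_Q=0,\qquad D:T_Q=\frac{(d+4)(d-2)}{4d}\,n\cdot Qn,\qquad N^*N:T_Q=\frac{d-2}d\,n\cdot Qn .
\]
So $\Id$ and $N^*N-\frac4{d+4}D$ lie in the kernel of $\Qsf$, and $\Qsf D=D-1/d$. By \eqref{eq:AKD},
\[
\Qsf(A-\ol A)=\frac{dc+4b}{d+4}\Big(D-\frac1d\Big),\qquad K-\ol K=(b+c)(A-\ol A)-bc\Big(D-\frac1d\Big).
\]
The asserted identity therefore holds with
\[
\Esf=c-\frac{(d+4)bc}{dc+4b}\,\Qsf .
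\]
Since $b<c$, the coefficient of $\Qsf$ has modulus less than $c$. Hence $0\le\Esf\le c$.\qed

\end{document}
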